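# Improved approximation results for the weighted P₄ partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partition of an edge-weighted complete graph into paths on four vertices. Our main result is, for every fixed ε > 0, a deterministic polynomial algorithm with differential ratio 3/4 − ε. It applies to arbitrary weights and to both optimization goals. The previous ratios, due to Monnot and Toulouse, were 1/2 in general and 2/3 for bi-valued weights. Under the standard ratio, we give a randomized (7/9 − ε)-approximation for maximization with nonnegative weights, which improves the ratio 3/4 of Hassin and Rubinstein. For weights 1 and 2, we obtain deterministic standard ratios 10/11 (maximization) and 65/56 (minimization), in place of 9/10 and 7/6.

*Key words:* P₄-packing, differential approximation, standard approximation, matching, local search.

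## 1 Introduction

### 1.1 The weighted P₄-partition problem and its known ratios

An instance of the weighted P₄-partition problem (P₄P) is a complete graph on a set $V$ of $4n$ vertices, with edge weights $w:E\to\mathbb N$. A solution is a family $T$ of $n$ vertex-disjoint paths on four vertices, and its value $w(T)$ is the total weight of its $3n$ edges. We write MaxP₄P or MinP₄P according to the goal. Subscripts, as in MaxP₄P$_{1,2}$, list the allowed weights. Even the bi-valued versions are NP-hard [6].

Hassin and Rubinstein [5] obtained the standard ratio 3/4 for MaxP₄P from two successive matchings. Monnot and Toulouse [9] analyzed the same algorithm on the other versions. They proved that its differential ratio is 1/2 for general weights and 2/3 for bi-valued weights. They also proved the standard ratios 3/2 for metric MinP₄P, 9/10 for MaxP₄P$_{1,2}$ and 7/6 for MinP₄P$_{1,2}$.

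Zhao and Xiao [12] later reached 14/17 for metric MaxP₄P. Their accounts of the subject [12,13] still give 3/4 for MaxP₄P, even with weights 0 and 1, and 9/10 for MaxP₄P$_{1,2}$. We know of no published improvement of the other ratios of [9]. The traveling salesman problem now has a 3/4-differential approximation [1], but the reduction of [9] turns this into only 3/16 for P₄P.

### 1.2 The two approximation measures

Let opt and wor be the values of a best and of a worst solution, and let $\Delta=|\mathrm{opt}-\mathrm{wor}|$. A solution $T$ is a *ρ-standard approximation* if $w(T)\ge\rho\,\mathrm{opt}$ when maximizing, or $w(T)\le\rho\,\mathrm{opt}$ when minimizing. It is a *δ-differential approximation* [4] if $|w(T)-\mathrm{wor}|\ge\delta\Delta$.

Let $w_{\max}$ be the largest weight. Replacing $w$ by $w_{\max}-w$ exchanges the two goals and preserves differential ratios. We therefore maximize, unless stated otherwise.

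### 1.3 Results and organization of the paper

Section 2 fixes the notation and recalls the guarantee of the algorithm of [5]. Section 3 pairs this algorithm with a second one, chosen according to the version of the problem, and keeps the better output. Such trade-offs are also used in [12,13]. We obtain the following ratios in polynomial time, for every fixed ε > 0.

| Problem | Measure | Previous ratio | New ratio |
|---|---|---|---|
| MaxP₄P and MinP₄P | differential | 1/2 (2/3 if bi-valued) | **3/4 − ε** (Theorem 9) |
| MaxP₄P | standard | 3/4 | 7/9 − ε, randomized (Theorem 6) |
| MaxP₄P$_{0,1}$ | standard | 3/4 | 4/5 (Theorem 11) |
| MaxP₄P$_{1,2}$ | standard | 9/10 | 10/11 (Theorem 11) |
| MinP₄P$_{1,2}$ | standard | 7/6 | 65/56 (Theorem 13) |

Theorem 9 is the main result. It shows that, up to ε, the ratio 3/4 can be attained on the interval [wor, opt] rather than on [0, opt]. Only Theorem 6 uses randomness. We do not improve the standard ratio 3/2 for general metric MinP₄P, and we do not claim that our analyses are tight.

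## 2 From optimal matchings to P₄P

As in [9], $M_T$ is the set of end edges of a solution $T$, and $R_T$ is the set of its middle edges. The edges that close its paths into 4-cycles form $\overline R_T$. We call $V(R_T)$ the *inner set* of $T$. An edge *crosses* a set $S$ if it has exactly one endpoint in $S$, and a matching crosses $S$ if all its edges do. The following is immediate.

**Property 1** *Let $|S|=2n$. The solutions with inner set $S$ are exactly the unions of a perfect matching of $S$ and a perfect matching of $V$ that crosses $S$.*

Hence two independent matching computations give a best solution with inner set $S$. We denote its value by $f(S)$. We refer to [8] for the classical results on matchings used below.

Fix an optimal solution $T^*$ with inner set $S^*$. We abbreviate $M_{T^*},R_{T^*},\overline R_{T^*}$ to $M^*,R^*,\overline R^*$, and we denote their weights by $m^*,r^*,\bar r^*$. Thus $\mathrm{opt}=m^*+r^*$. Since $\overline R^*$ is a perfect matching of $V\setminus S^*$, Property 1 gives an observation already used in [9]:

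$$w(J)+\bar r^*\ge \mathrm{wor}\quad\text{for every perfect matching } J \text{ that crosses } S^*. \tag{1}$$

For a perfect matching $M$, let $T(M)$ be a best solution whose end edges are $M$. It is found by contracting $M$ and computing an optimal perfect matching. The algorithm of [5] returns $T_1=T(M)$ for an optimal perfect matching $M$. We write $W$ for the weight of this matching. Every matching weighs at most $W$, and in particular $m^*\le W$.

The next lemma is equivalent to inequality (8) of [9]. We recall its argument for completeness.

**Lemma 2** ([9]) $\;2w(T_1)\ge W+m^*+r^*+\bar r^*$.

**Proof.** Each 4-cycle of $T^*\cup\overline R^*$ splits into two matchings of size two. Put one of them in $N$ and the other in $N'$, so that the multigraph $M\cup N$ has as few cycles as possible. The two $N$-edges of a 4-cycle then lie on the same cycle of $M\cup N$, since otherwise exchanging them for the other two would merge two cycles.

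Every cycle of $M\cup N$ therefore has length divisible by 4. Taking every second $N$-edge splits $N$ into two sets, each of which completes $M$ into a solution. So $2w(T_1)\ge 2W+w(N)\ge W+w(N')+w(N)$. ■

In the differential framework, error terms must be small with respect to $\Delta$. The following lemma will ensure this.

**Lemma 3** *There is a number $\mu$ such that $\sum_{e\in N}|w(e)-\mu|\le 36\Delta$ for every matching $N$.*

**Proof.** Fix a perfect matching $M_0$, and let $\mu$ be a median of its $2n$ weights. To each $e\in N$ with $w(e)>\mu$, assign an edge $e'\in M_0$ with $w(e')\le\mu$, using no edge more than twice.

Each vertex set $e\cup e'$ has three or four elements, and each vertex lies in at most three of these sets. So each set meets at most eight others, and the sets can be divided into nine classes of pairwise disjoint sets. Halving each class gives 18 classes of at most $n$ sets.

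Extend one class to a partition of $V$ into 4-sets, with the sets $e\cup e'$ in different parts. Any two distinct edges of $K_4$ lie on a common 4-cycle. In the part containing $e\cup e'$, remove either $e'$ or $e$ from such a cycle, and use a fixed path in every other part. This gives two solutions whose values differ by the sum of $w(e)-w(e')$ over the class. That sum is therefore at most $\Delta$.

The edges with $w(e)>\mu$ thus contribute at most $18\Delta$. Those with $w(e)<\mu$ are treated symmetrically. ■

## 3 Approximating P₄P by means of a second solution

By Lemma 2, the loss $\mathrm{opt}-w(T_1)$ is at most $(r^*-\bar r^*)/2$. We therefore look for solutions that are good when the middle edges of $T^*$ are heavy.

### 3.1 Description of the algorithms

The first algorithm solves a relaxation. A *skeleton* is a pair $(R,F)$, where $R$ is a matching of size $n$ and $F$ is a set of arcs on $V$, without loops. With $U=V\setminus V(R)$, we require that:

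- exactly one arc enters each vertex of $U$;
- no arc enters a vertex of $V(R)$;
- at most one arc leaves each vertex.

An arc has the weight of its underlying edge. The set $F$ consists of vertex-disjoint directed paths, which start in $V(R)$ and continue in $U$, and directed cycles inside $U$. The skeleton is *reduced* if all these cycles have length 2. Directing $M^*$ away from $S^*$ turns $T^*$ into a reduced skeleton. (Arc sets with degree bounds also serve as a relaxation of star packings; see [13].)

---

**Algorithm Skeleton**

1. Compute a reduced skeleton $(R,F)$ that maximizes $3w(R)+w(F)$.
2. Keep $R$ and the arcs of $F$ that leave vertices of $V(R)$.
3. Attach the unused vertices of $U$, one each, to the vertices of $V(R)$ that no arc leaves. Output the resulting solution $T_2$.

---

The second algorithm is a local search on the inner set, with an integer parameter $k\ge1$.

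---

**Algorithm Search($k$)**

1. Choose any $S\subseteq V$ with $|S|=2n$.
2. Repeat $2nk$ times: replace $S$ by a set $S'$ that maximizes $f(S')$ subject to $|S'|=2n$ and $|S\triangle S'|\le16k^2$.
3. Output a best solution $T_3$ with inner set $S$.

---

Search($k$) performs $n^{O(k^2)}$ matching computations. The algorithms for bi-valued weights are given in Section 3.4.

### 3.2 General weights in the standard framework

Cycles of length at least 3 are excluded algebraically. We use Lovász's randomized evaluation of the Tutte matrix [7]. The cancellation of a cycle against its reverse is borrowed from work on path-matchings [3] and on Hamiltonicity [2].

**Lemma 4** *Let $\lambda\in\{2,3\}$, and give a skeleton the value $\lambda w(R)+w(F)$.*

*(i) A skeleton of maximum value can be computed in deterministic polynomial time.*

*(ii) A reduced skeleton of maximum value can be computed with probability at least $1-2^{-n}$, in time polynomial in $n$ and $w_{\max}$.*

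**Proof.** Build a graph $G'$ with two vertices $p_v,q_v$ for each $v\in V$, and $2n$ further vertices $d_1,\dots,d_{2n}$. For distinct $u,v\in V$, it has an edge $q_uq_v$ of weight $\lambda w(uv)$ and an edge $p_uq_v$ of weight $w(uv)$. It also has all edges $p_vd_i$, of weight 0.

• For (i): A perfect matching of $G'$ has $2n$ edges $p_vd_i$. It therefore has $2n$ edges $p_uq_v$ and $n$ edges $q_uq_v$. Read $p_uq_v$ as the arc $(u,v)$, and $q_uq_v$ as an edge of $R$. This gives a skeleton whose value is the weight of the matching. Every skeleton arises in this way, so one matching computation suffices.

• For (ii): Label $q_uq_v$ with an indeterminate $x_{\{u,v\}}$, and $p_vd_i$ with $z_{v,i}$. Give both $p_uq_v$ and $p_vq_u$ the same label $y_{\{u,v\}}$. Let $A$ be the symmetric matrix indexed by $V(G')$ whose entry for an edge of weight $c$ is its label times $t^c$. All other entries are zero. In characteristic 2 we have $\det A=(\operatorname{Pf}A)^2$, where $\operatorname{Pf}A$ is the sum, over the perfect matchings of $G'$, of the product of their entries.

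The monomial of a perfect matching records $R$, the edges $p_vd_i$, and the undirected multigraph underlying $F$. In this multigraph, a path must be directed away from its only vertex in $V(R)$, and a double edge must become a 2-cycle. A longer cycle has two admissible directions, which use the same vertices of $G'$.

If $F$ has $c$ cycles of length at least 3, its monomial thus occurs exactly $2^c$ times. The surviving monomials are precisely those of reduced skeletons. Hence $\deg_t\det A$ is twice the maximum value of a reduced skeleton.

Now examine the $O(n^2)$ labels in turn, and set a label permanently to zero whenever this preserves the degree. At the end, some monomial of top degree uses only remaining labels. It uses all of them, since an unused label would have been set to zero. These labels determine the skeleton: the components of the $y$-edges that meet $V(R)$ are its paths, and the other $y$-edges are its 2-cycles.

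To compute each degree, substitute fresh uniform elements of $GF(2^\ell)$ for the remaining labels and compute the univariate determinant. The entries have degree at most $3w_{\max}$, so this takes time polynomial in $n$, $w_{\max}$ and $\ell$. The leading coefficient is a nonzero polynomial of degree at most $10n$ in the labels. It therefore vanishes with probability at most $10n/2^\ell$ [11]. Some $\ell=O(n)$ makes the total failure probability at most $2^{-n}$. ■

**Lemma 5** *If step 1 of Skeleton succeeds, then $w(T_2)\ge m^*+3r^*-2W$.*

**Proof.** The discarded arcs form directed paths and 2-cycles inside $U$, so they split into two matchings. Each of these remains a matching when $R$ is added, and hence weighs at most $W-w(R)$. The edges added in step 3 have nonnegative weight. Therefore

$$w(T_2)\ge w(R)+w(F)-2\bigl(W-w(R)\bigr)=3w(R)+w(F)-2W.$$

Comparison with the skeleton of $T^*$ gives $3w(R)+w(F)\ge3r^*+m^*$. ■

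**Theorem 6** *For every $\varepsilon>0$, a $(7/9-\varepsilon)$-standard approximation for* MaxP₄P *can be computed with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Return the better of $T_1$ and $T_2$, or $T_1$ if no skeleton is produced. In case of success, Lemmas 2 and 5 and the inequality $W\ge m^*$ give

$$8w(T_1)+w(T_2)\ge 2W+5m^*+7r^*\ge7\,\mathrm{opt}.$$

This is the ratio 7/9, in time polynomial in $n$ and $w_{\max}$.

To remove the dependence on $w_{\max}$, which we may assume positive, put $\theta=\varepsilon w_{\max}/(3n)$. Run the algorithm on the weights $\lfloor w/\theta\rfloor$, which are at most $3n/\varepsilon$. Since $\mathrm{opt}\ge w_{\max}$, the output has original weight at least $\frac79(\mathrm{opt}-3n\theta)\ge(\frac79-\varepsilon)\,\mathrm{opt}$. ■

### 3.3 General weights in the differential framework

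We analyze one iteration of Search($k$). Let $S$ be the current set, and let $M$ and $R$ be the end edges and middle edges of a solution of value $f(S)$. We build a family of small moves that, up to a small error, insert $R^*$ twice and $M^*$ once. The other end edges needed by these moves will form a perfect matching crossing $S^*$, to which (1) applies.

Put $C=S\setminus S^*$ and $D=S^*\setminus S$, and call the vertices of $C\cup D$ *terminals*. Let $s(v)=1$ if $v\in S$ and $s(v)=-1$ otherwise, and define $s^*$ from $S^*$ in the same way.

The multigraph $M\cup M^*$ consists of alternating cycles, where a common edge gives a cycle of length 2. Direct each cycle, and give its arcs signs as follows:

- an arc $(u,v)$ of $M$ has sign $s(v)=-s(u)$;
- an arc $(u,v)$ of $M^*$ has sign $s^*(u)=-s^*(v)$.

On passing through a vertex $v$, the sign changes by $s^*(v)-s(v)$. So it rises at the vertices of $D$, falls at those of $C$, and is unchanged elsewhere.

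A *piece* is a connected component of the edges of one sign. It is either a whole cycle without terminals, or a path with one end in $C$, one end in $D$ and no other terminal. Each terminal lies in exactly one piece of each sign, and every other vertex lies in exactly one piece. An edge of $M$ that joins two terminals is called *reversible*. Such an edge is a piece by itself.

The *charge* of a piece is the sum of $s(u)$ over those of its terminals $u$ that lie on a reversible edge of the opposite sign. It belongs to $\{-1,0,1\}$. A reversible edge has one end in $C$ and one in $D$, so the charges of all the pieces of one sign add up to zero.

A *block* $B$ is a nonempty set of pieces of the same sign with total charge zero. Let $V_B$ be the set of its vertices and $X_B$ the set of its terminals, and put $S_B=S\triangle X_B$. Then $|S_B|=2n$. The sets $S_B$ and $S^*$ disagree exactly on the terminals outside $V_B$.

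**Lemma 7** *Suppose that the pieces of each sign are partitioned into blocks. Then there are perfect matchings $M_B$ of $V$, with $M_B$ crossing $S_B$, such that*

$$\sum_B\bigl(w(M_B)-w(M)\bigr)\ge m^*+\mathrm{wor}-\bar r^*-2w(M),$$

*where the sum runs over the blocks of both signs.*

**Proof.** For a block $B$, first take the following edges:

- the $M^*$-edges of its pieces;
- the reversible edges that are pieces of $B$;
- the $M$-edges with no endpoint in $V_B$.

These edges form a matching. It crosses $S_B$, because $S_B$ agrees with $S^*$ on $V_B$, and each retained $M$-edge has both or neither of its ends in $X_B$. We say that $B$ *discards* the other edges of $M$ and *exposes* the uncovered vertices.

An exposed vertex $v$ is of one of two kinds:

(a) $v\in X_B$, and its edge in $B$ is a non-reversible edge of $M$;

(b) $v\notin V_B$, and its $M$-partner lies in $X_B$.

Call an exposed vertex *irregular* if $S_B$ and $S^*$ disagree on it. This happens exactly when it is of kind (b) and its $M$-edge is reversible. A reversible edge of the opposite sign with both ends in $X_B$ contributes zero to the charge of $B$. Hence that charge is the number of irregular vertices in $D$ minus the number in $C$. Since it is zero, we can match the irregular vertices of $C$ with those of $D$. These edges cross both $S_B$ and $S^*$.

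As $|S_B|=2n$, exactly half of the remaining exposed vertices lie in $S_B$. Match them across $S_B$. These edges also cross $S^*$, because their ends are not irregular. Let $J_B$ be the set of all edges added on exposed vertices, and let $M_B$ be the resulting perfect matching.

We now count over all blocks. Every edge of $M^*$ lies in one piece, so it is taken exactly once in the first step. For an edge $uv\in M$ there are three cases.

• *Neither end is a terminal.* The edge is discarded once, by its own block. Neither end is ever exposed.

• *Only $u$ is a terminal.* The block containing the edge discards it and exposes $u$. The block of the opposite sign containing $u$ discards it and exposes $v$.

• *The edge is reversible.* Its own block keeps it. If $u$ and $v$ lie in the same block of the opposite sign, the edge is discarded once and neither end is exposed. Otherwise it is discarded twice, and each end is exposed once.

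Let $M'$ be the set of edges discarded only once. Each has both or neither of its ends among the terminals, so $M'$ crosses $S^*$. The vertices of $V(M')$ are never exposed, and every other vertex is exposed exactly once. Therefore $J=M'\cup\bigcup_BJ_B$ is a perfect matching that crosses $S^*$, and

$$\sum_B\bigl(w(M_B)-w(M)\bigr)=m^*+\sum_Bw(J_B)-\bigl(2w(M)-w(M')\bigr)=m^*+w(J)-2w(M).$$

Inequality (1) gives the result. ■

We next choose small blocks that also suit the middle edges. Cutting long alternating structures at regular intervals is a familiar device in the analysis of local search for matchings; see for instance [10].

**Lemma 8** *The pieces of either sign can be partitioned into blocks $B$ with $|X_B|\le16k^2$, so that there are perfect matchings $R_B$ of $S_B$ with*

$$\sum_B\bigl(w(R_B)-w(R)\bigr)\ge r^*-w(R)-\frac{180\Delta}{k}.$$

**Proof.** The statement is unaffected by subtracting a constant from all weights. By Lemma 3, we may thus assume in this proof that the weights, now possibly negative, satisfy

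$$\sum_{e\in N}|w(e)|\le36\Delta\quad\text{for every matching }N. \tag{2}$$

The set $R\triangle R^*$ consists of alternating cycles inside $S\cap S^*$, and of alternating paths whose ends are exactly the terminals. Call these paths *links*. For a component $Q$, put $\gamma(Q)=w(Q\cap R^*)-w(Q\cap R)$. Since $R$ is an optimal perfect matching of $S$, every cycle has $\gamma(Q)\le0$. Hence

$$\sum_{Q\text{ link}}\gamma(Q)\ge r^*-w(R). \tag{3}$$

*The blocks.* Consider the multigraph with one node for each path piece of the given sign. Each link gives an edge between the pieces that contain its ends. This multigraph is 2-regular, possibly with loops. Number the links $1,2,\dots$ along each of its cycles.

Fix $j\in\{1,\dots,k\}$, and remove the links whose number is congruent to $j$ modulo $k$. Each remaining component, called a *chunk*, has fewer than $2k$ pieces. Each piece without terminals forms a further chunk. The charges of the chunks are integers in $(-2k,2k)$ with sum zero.

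Partition the chunks into inclusion-minimal nonempty families of total charge zero. These families define the blocks. Order one family so that each chunk after the first has a charge of sign opposite to the current partial sum. This is possible because the total is zero and no proper partial sum is. All partial sums then lie in $(-2k,2k)$, and they are distinct by minimality. So the family has fewer than $4k$ chunks, and $|X_B|\le2\cdot2k\cdot4k=16k^2$.

Call a link *severed* if its ends lie in different blocks. Only removed links can be severed, so each link is severed for at most one value of $j$.

*The matchings.* For a block $B$, start from $R$. On every link with both ends in $X_B$, replace the $R$-edges by the $R^*$-edges. For every link with exactly one end $u$ in $X_B$, delete the $R$-edge at $u$ if $u\in C$, and do nothing if $u\in D$.

The result is a matching inside $S_B$. It leaves one vertex of $S_B$ uncovered on each link of the second kind: the $R$-partner of $u$ if $u\in C$, and $u$ itself if $u\in D$. All other vertices of $S_B$ are covered. Pair the uncovered vertices by arbitrary *repair edges* to obtain $R_B$.

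*The error.* We have $\sum_B(w(R_B)-w(R))=\sum_{Q\text{ link}}\gamma(Q)-\eta_j$, where

$$\eta_j=\sum_{Q\text{ severed}}\gamma(Q)+w(\text{deleted edges})-w(\text{repair edges}),$$

and deleted edges are counted with multiplicity.

Consider $\eta_1+\dots+\eta_k$. In the first two terms, each edge of $R^*$ occurs at most once and each edge of $R$ at most three times. The repair edges, over all $j$ and all blocks, form a single matching. Indeed, a vertex can be left uncovered only for the value of $j$ that severs its link. For that value, only one block can leave it uncovered: its own block if it lies in $D$, and the block of its $R$-partner otherwise.

By (2), $\eta_1+\dots+\eta_k\le5\cdot36\Delta$. Some $j$ therefore has $\eta_j\le180\Delta/k$, and (3) completes the proof. ■

**Theorem 9** *For every fixed $\varepsilon>0$, both* MaxP₄P *and* MinP₄P *admit a deterministic polynomial-time $(3/4-\varepsilon)$-differential approximation.*

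**Proof.** By Section 1.2, it suffices to treat maximization. Put

$$\tau=r^*+\frac{m^*+\mathrm{wor}-\bar r^*}{2}-\frac{180\Delta}{k}.$$

Apply Lemma 8 to each sign, and then Lemma 7 to the resulting blocks. By Property 1, $f(S_B)\ge w(M_B)+w(R_B)$. Adding the three inequalities gives

$$\sum_B\bigl(f(S_B)-f(S)\bigr)\ge2\bigl(\tau-f(S)\bigr).$$

There are at most $2n$ pieces of each sign, and hence at most $4n$ blocks. Every $S_B$ is a candidate in step 2 of Search($k$), and so is $S$. Thus $f(S)$ never decreases. Moreover, while the gap $\tau-f(S)$ is positive, each iteration multiplies it by at most $1-1/(2n)$.

Inequality (1) with $J=M^*$ shows that $\tau\le\mathrm{opt}$, so the initial gap is at most $\Delta$. After $2nk$ iterations it is at most $e^{-k}\Delta\le\Delta/k$. Therefore

$$w(T_3)\ge r^*+\frac{m^*+\mathrm{wor}-\bar r^*}{2}-\frac{181\Delta}{k}. \tag{4}$$

Lemma 2 and $W\ge m^*$ give

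$$w(T_1)\ge m^*+\frac{r^*+\bar r^*}{2}. \tag{5}$$

The term $\bar r^*$ cancels in the average of (4) and (5), and we obtain

$$\max\{w(T_1),w(T_3)\}\ge\frac34\,\mathrm{opt}+\frac14\,\mathrm{wor}-\frac{91\Delta}{k}=\mathrm{wor}+\Bigl(\frac34-\frac{91}{k}\Bigr)\Delta.$$

It remains to take $k=\lceil91/\varepsilon\rceil$. ■

For $\varepsilon<1/12$, Theorem 9 also improves the differential ratio 2/3 of [9] for bi-valued weights.

### 3.4 Bi-valued weights in the standard framework

We begin with maximization. With weights 0 and 1, an unrestricted skeleton suffices, and only one matching has to be removed from it.

**Lemma 10** *For* MaxP₄P$_{0,1}$*, a solution $T_4$ with $w(T_4)\ge m^*+2r^*-W$ can be computed in deterministic polynomial time.*

**Proof.** Use Lemma 4(i) to find a skeleton that maximizes $2w(R)+w(F)$. On each directed path $v_0v_1v_2\cdots$ of $F$, where $v_0\in V(R)$, delete the arcs $v_1v_2,v_3v_4,\dots$. On each directed cycle of length $\ell$, delete $\lfloor\ell/2\rfloor$ vertex-disjoint arcs.

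The deleted arcs form a matching inside $U$, so they weigh at most $W-w(R)$. Together with $R$, the remaining arcs form disjoint paths on at most four vertices. Their weight is at least

$$2w(R)+w(F)-W\ge m^*+2r^*-W.$$

The last expression is at most $2r^*\le2n$. So we may keep at most $2n$ of these edges and still have at least this weight.

Let $n_i$ be the number of resulting components on $i$ vertices, isolated vertices included. We have $n_2+2n_3+3n_4\le2n$ and $n_1+2n_2+3n_3+4n_4=4n$, which imply $n_3\le n_1$. Extend each 3-vertex path by an isolated vertex. The remaining isolated vertices and single edges cover a multiple of four vertices, so they can be joined into 4-vertex paths. ■

**Theorem 11** *There are deterministic polynomial algorithms with standard ratio 4/5 for* MaxP₄P$_{0,1}$ *and 10/11 for* MaxP₄P$_{1,2}$.

**Proof.** For weights 0 and 1, let $\alpha=\max\{w(T_1),w(T_4)\}$. Lemmas 2 and 10, with $W\ge m^*$ and $r^*\le n$, give

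$$5\alpha\ge4w(T_1)+w(T_4)\ge W+3m^*+4r^*\ge4\,\mathrm{opt},$$

$$11\alpha\ge10w(T_1)+w(T_4)\ge4W+6m^*+7r^*\ge10\,\mathrm{opt}-3n.$$

The first line is the ratio 4/5. The second is equivalent to $11(3n+\alpha)\ge10(3n+\mathrm{opt})$. For weights 1 and 2, apply it to $w-1$, which lowers the value of every solution by $3n$. ■

We turn to MinP₄P$_{1,2}$, so $T^*$ and $T(\cdot)$ now refer to minimization. Call an edge *light* if its weight is 1 and *heavy* otherwise. Let $h(N)$ be the number of heavy edges in a set $N$, so that $w(T)=3n+h(T)$. Put $a=h(M^*)$ and $b=h(R^*)$.

For a perfect matching $N$, let $\Gamma(N)$ be the graph whose nodes are the edges of $N$, two nodes being adjacent if a light edge joins them. If $\nu(N)$ is the maximum size of a matching of $\Gamma(N)$, then

$$h(T(N))=h(N)+n-\nu(N). \tag{6}$$

Let $M$ be a minimum weight perfect matching, let $T_1=T(M)$, and put $d=2n-2\nu(M)$. Equation (6) and Lemma 2 applied to the weights $2-w$ give, respectively,

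$$2h(T_1)\le2a+d, \tag{7}$$

$$2h(T_1)\le n+2a+b. \tag{8}$$

When $d$ is large, the obstruction to a large matching in $\Gamma(M)$ suggests a better set of end edges.

**Lemma 12** *For* MinP₄P$_{1,2}$*, a solution $T_5$ with $6h(T_5)\le8n-6d+15a+10b$ can be computed in deterministic polynomial time.*

**Proof.** By the Tutte–Berge formula [8], there is a set $Y\subseteq M$ such that $\Gamma(M)-Y$ has $|Y|+d$ odd components, and it can be found in polynomial time. Put $y=|Y|$ and $H=V(Y)$. Counting nodes gives $2y+d\le2n$.

Let $O_1,\dots,O_{y+d}\subseteq V$ be the vertex sets covered by the odd components. Then $|O_i|\equiv2\pmod4$, and every light edge that leaves $O_i$ ends in $H$.

Let $e_H(N)$ be the number of edges of $N$ inside $H$. Compute a perfect matching $X$ that minimizes $5h(X)+e_H(X)$, and set $T_5=T(X)$.

To bound $\nu(X)$, we select edges of $T^*$. If an edge of $R^*$ leaves $O_i$, select two copies of one such edge. Otherwise, some edge of $M^*$ leaves $O_i$, since $|O_i|$ is not divisible by 4. By parity at least two do, and we select two of them.

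Let $L$ be the multiset of selected light edges. Each joins some $O_i$ to $H$. An edge leaves at most two of the sets $O_i$, so

$$|L|\ge2(y+d)-2a-4b. \tag{9}$$

Each vertex of $H$ meets at most three members of $L$. The two ends of an $M^*$-edge inside $H$ together meet at most two, because only one of them is covered by $R^*$. Hence

$$|L|\le6y-4e_H(M^*). \tag{10}$$

Call $O_i$ *intact* if no edge of $X$ leaves it. Otherwise, at least two edges of $X$ do. At most $2y-2e_H(X)$ light edges of $X$ leave the sets $O_i$, and each leaves only one of them. A heavy edge leaves at most two. So at most $y-e_H(X)+h(X)$ sets are not intact.

Remove from $L$ the members that meet these sets, at most two for each set. For each edge of $X$ inside $H$, also remove the members that meet one chosen endpoint, at most three in number. At least $|L|-2y-e_H(X)-2h(X)$ members remain.

They form a bipartite multigraph of maximum degree at most 3 between the intact sets and the edges of $X$ that meet $H$. By König's edge-colouring theorem, it has a matching containing at least a third of its edges. This yields a matching of the same size in $\Gamma(X)$. From (6) and the choice of $X$, we obtain

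$$3h(T_5)\le3n+2y-|L|+5h(X)+e_H(X)\le3n+2y-|L|+5a+e_H(M^*).$$

Now use (10), then (9), and finally $2y\le2n-d$:

$$6h(T_5)\le6n+7y+10a-\tfrac52|L|\le6n+2y-5d+15a+10b\le8n-6d+15a+10b.\quad ■$$

**Theorem 13** *There is a deterministic polynomial algorithm with standard ratio 65/56 for* MinP₄P$_{1,2}$.

**Proof.** Let $\beta=\min\{h(T_1),h(T_5)\}$. Add 6 times (7), 19 times (8), and the inequality of Lemma 12. This gives $56\beta\le27n+65a+29b$. Consequently,

$$56(3n+\beta)\le65(3n+a+b)=65\,\mathrm{opt}.\quad ■$$

## References

[1] Y. Amano, K. Makino, A 3/4 differential approximation algorithm for traveling salesman problem, arXiv:2012.14079 (2020).

[2] A. Björklund, Determinant sums for undirected Hamiltonicity, SIAM Journal on Computing 43 (2014) 280-299.

[3] W. H. Cunningham, J. F. Geelen, The optimal path-matching problem, Combinatorica 17 (1997) 315-337.

[4] M. Demange, V. Th. Paschos, On an approximation measure founded on the links between optimization and polynomial approximation theory, Theoretical Computer Science 158 (1996) 117-141.

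[5] R. Hassin, S. Rubinstein, An approximation algorithm for maximum packing of 3-edge paths, Information Processing Letters 63 (1997) 63-67.

[6] D. G. Kirkpatrick, P. Hell, On the completeness of a generalized matching problem, Proc. STOC'78 (1978) 240-245.

[7] L. Lovász, On determinants, matchings, and random algorithms, Proc. FCT'79 (1979) 565-574.

[8] L. Lovász, M. D. Plummer, Matching Theory, North-Holland, Amsterdam, 1986.

[9] J. Monnot, S. Toulouse, Approximation results for the weighted P₄ partition problem, Journal of Discrete Algorithms 6 (2008) 299-312.

[10] S. Pettie, P. Sanders, A simpler linear time 2/3 − ε approximation for maximum weight matching, Information Processing Letters 91 (2004) 271-276.

[11] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, Journal of the ACM 27 (1980) 701-717.

[12] J. Zhao, M. Xiao, Approximation algorithms for packing cycles and paths in complete graphs, arXiv:2311.11332 (2023).

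[13] J. Zhao, M. Xiao, An improved approximation algorithm for maximum weight 3-path packing, arXiv:2512.14457 (2025).
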